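# Which multiplicative updates for nonnegative quadratic programming are monotonic?

Claude

*Autonomous unpublished manuscript*

## Abstract

The updates of Sha, Saul and Lee multiply each variable of a quadratic program by a function of three numbers, and they never increase the objective. We determine all functions with this property, assuming neither continuity nor any particular formula. Each one descends on a separable auxiliary function generated by a self-dual function of one variable; the original updates correspond to the negative logarithm. If monotonicity is required only on convex problems, exactly one hidden coordinate must be added. Problems in two variables decide monotonicity in the first setting, but no bounded problem size decides it in the second. We use the new auxiliary functions to find the largest safe exponent for gradient-ratio updates on polynomials of every degree. For arbitrary quadratics, the customary $1/2$ improves to $1/\sqrt2$. For symmetric nonnegative matrix factorization, $1/4$ improves to $(\sqrt5-1)/4$. For polynomials of degree $p$ that are bounded below, $1/p$ improves to the positive root of $p(p-2)\omega^2+\omega=1$. All of these exponents are optimal.

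## 1 Introduction

Multiplicative updates are a standard tool for optimization over nonnegative variables. They respect the constraints automatically, and many of them improve the objective at every step without a line search. Sha, Saul and Lee [12] found such an update for quadratic programs whose matrices have entries of both signs. They applied it to support vector machines (SVMs) under the name $M^3$, and a fuller convergence analysis followed in [11]. Their formula is the root of a quadratic equation, obtained by minimizing an upper bound, or auxiliary function, in the manner of [9].

Several competing formulas use the same information. Brand and Chen [1] take the ratio of the negative and positive parts of the gradient, with a splitting of the matrix that may include a diagonal shift (see [14]). Potluru et al. [10] apply this ratio to one class of an SVM at a time. Xiao and Chen [15] derive another rational formula from a quadratic bound. Ding, Li and Jordan [2] take the square root of the gradient ratio. For objectives of higher degree, the general constructions of Yang and Oja [16] and Lange and Zhou [8] lead to higher roots. Févotte and Idier [3] lengthen steps by moving to other points at which a given auxiliary function has not increased.

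These works give sufficient conditions for monotonicity. They leave open whether a different bound would justify a longer step, and whether a monotonic update needs an auxiliary function at all. The conclusion of [12] remarks on how often the two occur together.

In this paper, we ask for *all* monotonic updates that use the same inputs as $M^3$. To our knowledge the question has not been posed before. We answer it for general and for convex quadratic programs. The answer supplies new bounds, and from these we obtain the exact limits of the gradient-ratio method for polynomial objectives. It also shows how much faster than $M^3$ a smooth update of its kind can be near a solution.

## 2 Nonnegative quadratic programming

The objective is

$$F(\mathbf v)=\tfrac12\mathbf v^T\mathbf A\mathbf v+\mathbf b^T\mathbf v,\qquad \mathbf v\in[0,\infty)^N. \tag{1}$$

Throughout, $\mathbf A$ is symmetric with positive diagonal. We write $\mathbf A^+$ and $\mathbf A^-$ for its entrywise positive and negative parts, so that $\mathbf A=\mathbf A^+-\mathbf A^-$.

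### 2.1 Multiplicative rules

At a point $\mathbf v>0$, let $a_i=(\mathbf A^+\mathbf v)_i$ and $c_i=(\mathbf A^-\mathbf v)_i$. We call $\tau_i=(a_i,c_i,b_i)$ the *reading* of variable $i$. Fix a set $\mathcal B\subseteq\mathbb R$ of allowed linear coefficients, with $-1\in\mathcal B$. The main cases are $\mathcal B=\mathbb R$ and, for SVMs, $\mathcal B=\{-1\}$.

A *rule* is any function $\Phi:(0,\infty)\times[0,\infty)\times\mathcal B\to[0,\infty)$. It acts on all variables simultaneously by

$$v_i\longleftarrow v_i\,\Phi(a_i,c_i,b_i). \tag{2}$$

The rule is *monotonic* on a class of matrices if this step does not increase $F$ for any $\mathbf A$ in the class, any $\mathbf b\in\mathcal B^N$ and any $\mathbf v>0$. The rule of [12] is

$$\Phi(a,c,b)=\frac{-b+\sqrt{b^2+4ac}}{2a}. \tag{3}$$

### 2.2 Auxiliary functions

Call $\psi:[0,\infty)\to(-\infty,\infty]$ a *pair bound* if

$$\psi(1)=0,\qquad \psi(x)+\psi(y)\ge 1-xy\quad\text{for all }x,y\ge0. \tag{4}$$

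With the convention $0\cdot\infty=0$, define

$$g_\psi(x;\tau)=\tfrac a2(x^2-1)+b(x-1)+c\,\psi(x), \tag{5}$$

$$G(\tilde{\mathbf v},\mathbf v)=F(\mathbf v)+\sum_i v_i\,g_\psi(\tilde v_i/v_i;\tau_i). \tag{6}$$

Then $G(\mathbf v,\mathbf v)=F(\mathbf v)$, and $G(\tilde{\mathbf v},\mathbf v)\ge F(\tilde{\mathbf v})$ by Lemma 1 in Appendix A. Thus $G$ is a separable auxiliary function. Our first theorem says that this construction accounts for every monotonic rule, with a single $\psi$ serving for all problems.

**Theorem 1** *The following are equivalent:*

*(i) $\Phi$ is monotonic on all matrices;*

*(ii) $\Phi$ is monotonic on all matrices of size at most two;*

*(iii) there is a pair bound $\psi$ with $g_\psi(\Phi(\tau);\tau)\le0$ for every reading $\tau$.*

*In (iii), one can take $\psi$ to be self-dual, meaning that*

$$\psi(x)=\sup_{y\ge0}\,[\,1-xy-\psi(y)\,]. \tag{7}$$

The proof is in Appendix A. Self-dual functions are closely tied to involutions, as they are in the polar factorization of [4]. Let $\sigma$ be a decreasing involution of $(0,\infty)$ with $\sigma(1)=1$. Young's identity for inverse functions shows that $\psi(x)=-\int_1^x\sigma$ satisfies eq. (7). An interior minimum of $g_\psi$ then solves

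$$ax+b=c\,\sigma(x). \tag{8}$$

The inversion $\sigma(x)=1/x$ gives $\psi=-\log$ and eq. (3). The reflection $\sigma(x)=2-x$ similarly suggests $\psi(x)=1-x+\frac12(x-1)^2$. This is a pair bound because the slack in eq. (4) is $\frac12(x+y-2)^2$, and it underlies the update of [15].

### 2.3 Convex problems

Most applications have a positive semidefinite matrix. A reading does not reveal this global property, but the promise that it holds permits more rules. To describe them, we give each multiplier $x$ a hidden coordinate $z$ and write $\xi=(x,z)$.

Call $\Psi:[0,\infty)^2\to(-\infty,\infty]$ a *planar bound* if

$$\Psi(1,0)=0,\qquad \Psi(\xi)+\Psi(\xi')\ge1-\xi\cdot\xi'\quad\text{for all }\xi,\xi'. \tag{9}$$

Set

$$g_\Psi(x,z;\tau)=\tfrac a2(x^2+z^2-1)+b(x-1)+c\,\Psi(x,z). \tag{10}$$

Recall that $\mathbf A$ is *copositive* if $\mathbf u^T\mathbf A\mathbf u\ge0$ for all $\mathbf u\ge0$. This holds whenever $F$ is bounded below. For copositive $\mathbf A$, Lemma 1 shows that eq. (6) remains an auxiliary function when $g_\psi$ is replaced by $\inf_z g_\Psi$.

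**Theorem 2** *The following are equivalent:*

*(i) $\Phi$ is monotonic on positive definite matrices;*

*(ii) $\Phi$ is monotonic on copositive matrices;*

*(iii) there are a planar bound $\Psi$ and a function $Z\ge0$ with $g_\Psi(\Phi(\tau),Z(\tau);\tau)\le0$ for every reading $\tau$.*

The proof is in Appendix B. For an example, let $\Psi(x,z)=1-x$ when $z\ge|x-1|$, and let $\Psi=\infty$ otherwise. The slack in eq. (9), when finite, is $(x-1)(x'-1)+zz'\ge0$. At $z=|x-1|$,

$$g_\Psi=(a-c+b)(x-1)+a(x-1)^2.$$

Writing $b^\pm=\max(\pm b,0)$, this is nonpositive at the gradient ratio $x=(c+b^-)/(a+b^+)$. By Theorem 4 below, that ratio is not monotonic on all matrices. The hidden coordinate therefore cannot be dropped.

Convexity also changes how monotonicity can be tested. There is no analogue of condition (ii) in Theorem 1.

**Theorem 3** *Let $\mathcal B=\mathbb R$ and $n\ge3$. Some rule is monotonic on all copositive matrices of size less than $n$, yet increases a strictly convex objective in $n$ variables.*

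The construction is in Appendix C.

## 3 Optimal exponents

Theorems 1 and 2 suggest that, to justify the longest step in a family of updates, we should fit the bound to the family. We do this for powers of the gradient ratio, where the method works in every degree.

### 3.1 Polynomial objectives

Let $F=F^+-F^-$, where $F^+$ and $F^-$ are any polynomials with nonnegative coefficients. For $\omega>0$, consider

$$v_i\longleftarrow v_i\left[\frac{\partial_iF^-(\mathbf v)}{\partial_iF^+(\mathbf v)}\right]^{\omega}, \tag{11}$$

at points $\mathbf v>0$ where the denominators are positive. If $F^+$ has degree $p$, the usual arithmetic-geometric mean (AM–GM) and logarithmic bounds justify $\omega=1/p$ [8, 16]. When $F^-$ is linear, one gets $1/(p-1)$.

For integers $p\ge2$ and $q\ge1$, let $\omega_{p,q}$ be the positive root of

$$p(q-1)\,\omega^2+(p-q)\,\omega=1. \tag{12}$$

**Theorem 4** *(a) The update in eq. (11) is monotonic for all objectives with $\deg F^+\le p$ and $\deg F^-\le q$ if and only if $\omega\le\omega_{p,q}$.*

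*(b) It is monotonic for all objectives with $\deg F^\pm\le p$ that are bounded below on the nonnegative orthant if and only if $\omega\le\omega_{p,p-1}$.*

The proof is in Appendix D, and Table 1 lists the first cases. Part (a) replaces the logarithm by a combination of two powers. Some replacement is necessary: for $p=q=2$, $b=0$ and any $\omega>1/2$, the logarithmic bound makes $g_\psi$ positive once $c/a$ is large. Part (b) uses a hidden coordinate to absorb the negative terms of top degree.

| Objectives | Exponent $1/p$ | Largest monotonic exponent |
|---|---|---|
| All quadratics | $1/2$ | $1/\sqrt2\approx0.707$ |
| Quadratics bounded below | $1/2$ | $1$ |
| Cubics bounded below | $1/3$ | $(\sqrt{13}-1)/6\approx0.434$ |
| Quartics bounded below | $1/4$ | $(\sqrt{33}-1)/16\approx0.297$ |
| Quartic $F^+$, quadratic $F^-$ | $1/4$ | $(\sqrt5-1)/4\approx0.309$ |

Table 1: Sharp exponents for the update in eq. (11).

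On positive definite problems, the second row recovers the update of [1], for which we claim no novelty. Since any splitting is allowed, this row also shows that the square roots in the factorizations of [2] are not needed for monotonicity. Monotonicity alone does not imply convergence, however: for $F=(v_1-v_2)^2$ and $\omega=1$, the update swaps the two variables.

### 3.2 Symmetric matrix factorization

These irrational thresholds occur in a standard model. Given a symmetric matrix $\mathbf M$ with nonnegative entries, symmetric nonnegative matrix factorization minimizes $\frac14\|\mathbf M-\mathbf H\mathbf H^T\|_F^2$ over $\mathbf H\ge0$. Here eq. (11) reads

$$H_{ik}\longleftarrow H_{ik}\left[\frac{(\mathbf M\mathbf H)_{ik}}{(\mathbf H\mathbf H^T\mathbf H)_{ik}}\right]^\omega. \tag{13}$$

The known exponents are $1/4$ in general [16] and $1/3$ when $\mathbf M$ is positive semidefinite [5].

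**Theorem 5** *The update in eq. (13) is monotonic for all symmetric nonnegative $\mathbf M$ and all $\mathbf H>0$ if and only if $\omega\le(\sqrt5-1)/4$. Every larger exponent fails for some $3\times2$ matrix $\mathbf H$.*

The proof is in Appendix E. In particular, the cube root is unsafe for general similarity matrices.

## 4 Support vector machines

The hard margin SVM of [12] is eq. (1) with $A_{ij}=y_iy_jK(\mathbf x_i,\mathbf x_j)$ and $b_i=-1$. Its matrix is always positive semidefinite. Conversely, every positive definite matrix arises from linearly independent, hence separable, examples. Theorem 2 with $\mathcal B=\{-1\}$ therefore describes exactly the rules that are monotonic on all separable data sets.

Although this family is large, its smooth members gain at most a factor of two over $M^3$ near a solution.

**Theorem 6** *Let $\Phi$ be monotonic on separable data and differentiable at readings with $a-c=1$. At an optimal coefficient vector $\alpha^*$, write the linearization of the update on the positive coefficients as $\mathbf I-\mathbf J_\Phi$. The eigenvalues of $\mathbf J_\Phi$ are real and nonnegative. In increasing order, each is at most twice the corresponding eigenvalue for $M^3$. Equality holds for the monotonic rule*

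$$\Phi=\max\left\{0,\ 1-\frac{2(a-c-1)}{a+c}\right\}.$$

The proof is in Appendix F.

## 5 Conclusion

For updates that use the same inputs as $M^3$, a separable auxiliary function is necessary as well as sufficient for monotonicity. The freedom lies in the choice of a bound: on the half-line for general problems, and on the quadrant for convex ones. The logarithm is one such choice, and others justify larger exponents for polynomial objectives of every degree. Our results concern what can be guaranteed at each step. Which of the monotonic rules performs best on typical data remains an experimental question.

## A Proof of Theorem 1

We begin with two lemmas that are also used later. The symbol $\circ$ denotes the entrywise product.

**Lemma 1** *For a planar bound $\Psi$ and vectors $\mathbf x,\mathbf z\ge0$,*

$$F(\mathbf x\circ\mathbf v)+\tfrac12(\mathbf z\circ\mathbf v)^T\mathbf A(\mathbf z\circ\mathbf v)-F(\mathbf v)\le\sum_iv_i\,g_\Psi(x_i,z_i;\tau_i).$$

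*The same holds for a pair bound, with $\mathbf z=0$.*

*Proof.* With $\xi_i=(x_i,z_i)$, the left side equals

$$\tfrac12\sum_{ij}A_{ij}v_iv_j(\xi_i\cdot\xi_j-1)+\sum_ib_iv_i(x_i-1).$$

Use $\xi_i\cdot\xi_j\le\frac12(|\xi_i|^2+|\xi_j|^2)$ where $A_{ij}>0$, and eq. (9) or (4) where $A_{ij}<0$. Then sum over $j$. ∎

For readings with $c>0$, write $\gamma=\Phi(\tau)$ and define

$$r(\tau)=\frac ac,\qquad e(\tau)=\frac{\frac a2(\gamma^2-1)+b(\gamma-1)}{c},\qquad E(\tau,\tau')=e(\tau)+e(\tau')+1-\gamma\gamma'. \tag{14}$$

Take a list $\tau_1,\dots,\tau_n$ of such readings, with repetitions allowed. For a symmetric nonnegative matrix $\Pi$ with row sums $m_k$, put

$$L(\Pi)=\operatorname{diag}(r_km_k)-\Pi.$$

Note that $L$ is linear in $\Pi$.

**Lemma 2** *Suppose $\Pi$ has zero diagonal and positive row sums. Let $v_k=m_k/c_k$, $\mathbf V=\operatorname{diag}(\mathbf v)$ and $\mathbf A=\mathbf V^{-1}L(\Pi)\mathbf V^{-1}$, and take the linear coefficients from the list. Then the readings at $\mathbf v$ are $\tau_1,\dots,\tau_n$, and one step changes $F$ by $\frac12\sum_{kl}\Pi_{kl}E(\tau_k,\tau_l)$.*

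*Proof.* We have $(\mathbf A^+\mathbf v)_k=r_km_k/v_k=a_k$ and $(\mathbf A^-\mathbf v)_k=m_k/v_k=c_k$. The diagonal and linear terms change by $\sum_km_ke(\tau_k)$. The other terms change by $\frac12\sum_{kl}\Pi_{kl}(1-\gamma_k\gamma_l)$. ∎

In the theorem, (i) trivially implies (ii), and (iii) implies (i) by Lemma 1. Assume (ii). Lemma 2 with $n=2$ gives $E(\tau,\tau')\le0$ for all readings with $c,c'>0$. Define

$$\psi(x)=\inf\{-e(\tau):c>0,\ \Phi(\tau)=x\},\qquad\inf\emptyset=\infty.$$

The inequalities $E\le0$ show that $\psi>-\infty$ and that $\psi(x)+\psi(y)\ge1-xy$.

For $\tau_0=(2,1,-1)$ we have $E(\tau_0,\tau_0)=(\Phi(\tau_0)-1)^2$, so $\Phi(\tau_0)=1$. Since $e$ vanishes wherever $\Phi=1$, we get $\psi(1)=0$. If $c>0$, then $g_\psi(\gamma;\tau)=c\,[e(\tau)+\psi(\gamma)]\le0$. If $c=0$, the inequality $g_\psi\le0$ is monotonicity on the one-variable problem $A=a$, $v=1$. This proves (iii).

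For self-duality we use a minimality argument of the kind in [13]. Every pair bound satisfies $\psi(x)\ge1-x$, and the infimum of a chain of pair bounds is a pair bound. By Zorn's lemma we may lower $\psi$ to a minimal pair bound, which preserves (iii).

Let $\bar\psi$ be the right side of eq. (7), so that $1-x\le\bar\psi(x)\le\psi(x)$. Suppose $\bar\psi(x_0)<\psi(x_0)$, which forces $x_0\ne1$. Lowering this one value to $\bar\psi(x_0)$ preserves eq. (4): for pairs $(x_0,y)$ with $y\neq x_0$ this holds by definition, and for $(x_0,x_0)$ it holds because $2(1-x_0)\ge1-x_0^2$. This contradicts minimality. ∎

## B Proof of Theorem 2

Lemma 1 shows that (iii) implies (ii), and (ii) trivially implies (i). Assume (i). We will find $Z\ge0$ on the readings with $c>0$ such that every pair satisfies

$$E(\tau,\tau')+\tfrac12r(\tau)Z(\tau)^2+\tfrac12r(\tau')Z(\tau')^2-Z(\tau)Z(\tau')\le0. \tag{15}$$

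**Finite sets.** Take distinct readings $\tau_1,\dots,\tau_n$. After adding one if necessary, assume that $n\ge2$ and $r_kr_n>1$ for all $k<n$. Let $\Pi_*$ be the adjacency matrix of the star centered at $n$. Then $L(\Pi_*)\succ0$, since it is a sum of positive definite $2\times2$ blocks covering all indices.

Let $\Pi$ be symmetric and nonnegative, now with any diagonal, and suppose $L(\Pi)=D-\Pi\succ0$, where $D=\operatorname{diag}(r_km_k)$. Its row sums are then positive. Also $D+\Pi\succ0$, because

$$\mathbf u^T(D+\Pi)\mathbf u\ge|\mathbf u|^T(D-\Pi)|\mathbf u|.$$

Hence $\begin{pmatrix}D&-\Pi\\-\Pi&D\end{pmatrix}\succ0$. Apply Lemma 2 to two copies of the list, joined by $\begin{pmatrix}0&\Pi\\\Pi&0\end{pmatrix}$. By (i), we obtain $\langle\Pi,E\rangle\le0$.

The convex cone of all pairs $(L(\Pi),\langle\Pi,E\rangle)$ therefore misses the open cone $\{(X,s):X\succ0,\ s>0\}$. Separation gives $Y\succeq0$ and $\lambda\ge0$, not both zero, such that

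$$\langle Y,L(\Pi)\rangle+\lambda\langle\Pi,E\rangle\le0\quad\text{for all symmetric nonnegative }\Pi.$$

Taking $\Pi=\Pi_*$ rules out $\lambda=0$, so we normalize $\lambda=1$. Taking $\Pi$ supported on $(k,l)$ and $(l,k)$, with $k=l$ allowed, gives

$$r_kY_{kk}+r_lY_{ll}-2Y_{kl}+2E(\tau_k,\tau_l)\le0.$$

Set $Z(\tau_k)=\sqrt{Y_{kk}}$. Since $Y_{kl}\le Z(\tau_k)Z(\tau_l)$, eq. (15) follows. This reduction to rank one is the device used for exact semidefinite relaxations in [7].

**All readings.** For each $\tau$, fix a partner $\tau'$ with $r(\tau)r(\tau')>1$. For this pair the quadratic form in eq. (15) is positive definite. The inequality thus forces $Z(\tau)\le R(\tau)$, for a finite number $R(\tau)$ independent of the other constraints.

Given a finite set of readings, solve eq. (15) on the set and its partners. Keep the values on the original set, and put $Z=0$ elsewhere. This shows that any finitely many of the closed constraints (15) have a common solution in $\prod_\tau[0,R(\tau)]$. The product is compact by Tychonoff's theorem [6], so all the constraints have a common solution.

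**The bound.** Define

$$\Psi(\xi)=\inf\{-e(\tau)-\tfrac12r(\tau)Z(\tau)^2:\ c>0,\ (\Phi(\tau),Z(\tau))=\xi\}.$$

Eq. (15) gives $\Psi>-\infty$ and the inequality in eq. (9). At $\tau=\tau'=(2,1,-1)$ it reads $(\Phi-1)^2+Z^2\le0$, whence $\Psi(1,0)=0$. For $c>0$, we have $g_\Psi\le0$ by construction. For $c=0$, take $Z=0$ and use the one-variable problem. ∎

## C Proof of Theorem 3

Let $\kappa=1/(2n)$. For $k=1,\dots,n$, put

$$Z_k=k\kappa,\qquad\delta_k=(-1)^k\sqrt2\,k\kappa,\qquad\psi_k=\left(\tfrac12k^2-\tfrac14\right)\kappa^2.$$

Let $r_1=2$, $r_n=(n-1)/n$, and $r_k=1$ otherwise. For a parameter $\eta\ge0$, take distinct readings $\tau_k=(kr_k,k,b_k)$ and set $\Phi(\tau_k)=1+\delta_k>0$. Since $\delta_k\ne0$, we can choose $b_k$ so that

$$e(\tau_k)=\delta_k-\psi_k-\tfrac12r_kZ_k^2+\eta.$$

At all other readings, set $\Phi=1$ and $Z=0$.

Write $Q_{kl}(Z)=\frac12r_kZ_k^2+\frac12r_lZ_l^2-Z_kZ_l$. Direct substitution gives

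$$E(\tau_k,\tau_l)+Q_{kl}(Z)=2\eta-s_{kl},\qquad s_{kl}=\psi_k+\psi_l+\delta_k\delta_l+Z_kZ_l. \tag{16}$$

If $k$ and $l$ have the same parity, then $s_{kl}>0$. Otherwise $s_{kl}=\frac12[(k-l)^2-1]\kappa^2$, which vanishes for neighbors and is positive for all other such pairs. If $\tau_k$ is paired with a reading outside the list, the left side of eq. (15) is $\eta-\psi_k$. For two readings outside the list, it is zero.

**Fewer than $n$ variables.** Such a problem omits some $\tau_j$. Let $W_k=0$ for $k<j$ and $W_k=Z_n$ for $k>j$. We have

$$Q_{kl}(Z)=\tfrac12(Z_k-Z_l)^2+\tfrac12(r_k-1)Z_k^2+\tfrac12(r_l-1)Z_l^2,$$

so $Q_{k,k+1}(W)<Q_{k,k+1}(Z)$ whenever $j\notin\{k,k+1\}$.

Replace $Z_k$ by $Z_k^\theta=\sqrt{(1-\theta)Z_k^2+\theta W_k^2}$. By Cauchy–Schwarz,

$$Q_{kl}(Z^\theta)\le(1-\theta)Q_{kl}(Z)+\theta Q_{kl}(W).$$

For $\eta=0$ and small $\theta>0$, all inequalities (15) that avoid $\tau_j$ and involve a listed reading are therefore strict. Their left sides take finitely many values, so they remain strict for small $\eta>0$. Choose one such $\eta$ that works for every $j$. The last step of Appendix B, restricted to readings other than $\tau_j$, now gives a planar bound. Lemma 1 gives monotonicity on every copositive problem that omits $\tau_j$.

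**Exactly $n$ variables.** Let $\Pi$ be the adjacency matrix of the path $1,2,\dots,n$. Our choice of $r_k$ gives

$$\mathbf u^TL(\Pi)\mathbf u=\sum_{k<n}Z_kZ_{k+1}\left(\frac{u_k}{Z_k}-\frac{u_{k+1}}{Z_{k+1}}\right)^2.$$

Thus $L(\Pi)\succeq0$ and $\sum_{k<n}Q_{k,k+1}(Z)=\frac12Z^TL(\Pi)Z=0$. By Lemma 2 and eq. (16), the step increases $F$ by $2\eta(n-1)$.

Finally, add to $\Pi$ a small positive multiple of the star centered at $1$. Since $r_1r_k>1$ for all $k>1$, this makes $L(\Pi)$ positive definite, and the increase persists. ∎

## D Proof of Theorem 4

**Necessity.** At $\mathbf v=\mathbf 1$, consider

$$F^+=\sum_{j=1}^q\frac{v_j^p}{p\rho_j},\qquad F^-=\prod_{j=1}^qv_j.$$

One step changes $F$ by

$$\frac1p\sum_j\left(\rho_j^{p\omega-1}-\rho_j^{-1}\right)+1-\prod_j\rho_j^\omega.$$

Let $s=\omega/(1+(q-1)\omega)$, $\rho_1=R$, and $\rho_j=R^{-s}$ for $j>1$. The product equals $R^s$, so the change is at least $R^{p\omega-1}/p-O(R^s)$ as $R\to\infty$. By eq. (12), $\omega>\omega_{p,q}$ is equivalent to $p\omega-1>s$. In that case $F$ increases for large $R$. For $q=p-1$ this objective is bounded below, which also proves necessity in (b).

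**Sufficiency in (a).** Put $t=1/\omega_{p,q}$ and $\beta=p-t$. Eq. (12) becomes

$$(1-\beta)t=(q-1)\beta, \tag{17}$$

so $\beta=t/(t+q-1)\in(0,1]$. Define

$$h(\gamma)=\frac{\gamma^\beta-\beta-(1-\beta)\gamma^{-t}}{q\beta},\qquad z(\gamma)=\left[\frac{t\gamma^p-p\gamma^t+\beta}{q}\right]^{1/p}.$$

The function $h$ is increasing, and $h(1)=0$. The bracket defining $z$ is nonnegative by AM–GM. Eq. (17) gives $p-q\beta=\beta t$, from which

$$\gamma^p-1+z(\gamma)^p=p\,\gamma^th(\gamma). \tag{18}$$

Take positive $\gamma_1,\dots,\gamma_q$ with product $P$. By eq. (17), the weights in the AM–GM inequality

$$\gamma_j^\beta\le\beta P+\frac\beta t\sum_{k\ne j}\gamma_k^{-t}$$

sum to one. Adding these inequalities over $j$ gives

$$\sum_{j=1}^qh(\gamma_j)\le\prod_{j=1}^q\gamma_j-1. \tag{19}$$

Padding with ones extends this to fewer than $q$ factors. For $q=2$, it is the pair bound inequality for $-h$.

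Now let $\omega\le1/t$. Write $u_i^\pm=v_i\partial_iF^\pm(\mathbf v)$, $\gamma_i=(u_i^-/u_i^+)^\omega$ and $z_i=z(\gamma_i)$. Apply AM–GM to each monomial of $F^+$, padded to $p$ factors, to get

$$F^+(\gamma\circ\mathbf v)-F^+(\mathbf v)\le\frac1p\sum_iu_i^+(\gamma_i^p-1).$$

If $u_i^->0$, then eq. (18) gives

$$\frac1pu_i^+(\gamma_i^p-1+z_i^p)=u_i^-\gamma_i^{\,t-1/\omega}h(\gamma_i)\le u_i^-h(\gamma_i),$$

because $h(\gamma)$ has the sign of $\gamma-1$. If $u_i^-=0$, then $\gamma_i=0$, and the leftmost expression is $u_i^+(\beta/q-1)/p\le0$. Therefore

$$F^+(\gamma\circ\mathbf v)-F^+(\mathbf v)+\frac1p\sum_iu_i^+z_i^p\le\sum_\mu\mu(\mathbf v)\sum_{j\in\mu}h(\gamma_j). \tag{20}$$

Here $\mu$ runs over the monomials of $F^-$, including their coefficients, and $j$ runs over the factors of $\mu$ with multiplicity. By eq. (19), the right side is at most $F^-(\gamma\circ\mathbf v)-F^-(\mathbf v)$. This proves (a).

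**Sufficiency in (b).** Define $h$ and $z$ with $q=p-1$. Eq. (20) still holds, but $F^-$ may now have monomials with $q+1$ factors. The following lemma handles them.

**Lemma 3** *If $q=p-1$, then for all positive $\gamma_1,\dots,\gamma_p$,*

$$\sum_{j=1}^ph(\gamma_j)\le\prod_{j=1}^p\gamma_j-1+\prod_{j=1}^pz(\gamma_j).$$

Let $F_p^\pm$ be the homogeneous parts of degree $p$. By the lemma and eq. (19), the right side of eq. (20) is at most

$$F^-(\gamma\circ\mathbf v)-F^-(\mathbf v)+F_p^-(\mathbf z\circ\mathbf v).$$

Since $F$ is bounded below, $F_p^-\le F_p^+$ on the orthant. By AM–GM, $F_p^+(\mathbf z\circ\mathbf v)\le\frac1p\sum_iu_i^+z_i^p$. The extra term is thus absorbed by the left side of eq. (20), which proves (b).

*Proof of Lemma 3.* For $p=2$ we have $h=\gamma-1$ and $z=|\gamma-1|$, and the claim is immediate. Let $p\ge3$. Eq. (17) now reads

$$(2\beta-1)q=\beta^2-\beta+1. \tag{21}$$

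The right side lies in $[\frac34,1)$. Hence $\frac12<\beta<\frac34$, and $\beta>\frac23$ when $q=2$. In particular, $\nu:=p/\beta>4$.

Order the variables so that $\gamma_1\ge\dots\ge\gamma_p$. Put $X_j=\gamma_j^\beta$, $P=\prod_j\gamma_j$, and

$$\Delta=q\beta\Big[\sum_jh(\gamma_j)+1-P\Big]=\sum_jX_j-\beta-q\beta P-(1-\beta)\sum_j\gamma_j^{-t}.$$

We must show that $\Delta\le q\beta\prod_jz(\gamma_j)$.

*Case 1: $X_1\le2$.* In the variable $u=\beta\log\gamma$, consider

$$f(u)=q\beta\,[\log\gamma-h(\gamma)]=qu-e^u+\beta+(1-\beta)e^{-(\nu-1)u}.$$

Eq. (17) gives $f(0)=f'(0)=0$ and $f''(0)=(q-1)(\nu-1)-1>0$. Since $f''$ is decreasing, $f$ is convex and nonnegative up to a positive inflection point, and concave afterwards. Moreover,

$$f(\log2)>q\log2-2+\beta>0.$$

So $f\ge0$ on $(-\infty,\log2]$. It follows that $\sum_jh(\gamma_j)\le\log P\le P-1$, and $\Delta\le0$.

*Case 2: $X_1>2$.* Let $C=q^\beta(q-1)^{1-\beta}\le q$ and $\Lambda=2C-q$. The geometric-harmonic mean inequality gives

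$$C\ge\frac{q(q-1)}{q-\beta}\ge q-\frac12.$$

The second step is equivalent to $(2\beta-1)q\ge\beta$, which follows from eq. (21). Thus $\Lambda\ge q-1$. When $q=2$, we also have $\Lambda>2^{5/3}-2>\frac98$. So $\Lambda>\frac98$ for every $q\ge2$.

By AM–GM and eq. (17),

$$q\beta P+(1-\beta)\sum_{k\ge3}\gamma_k^{-t}\ge CX_1X_2.$$

We also have $\sum_jX_j\le X_1+qX_2$. Since $X_1>2$ and $C\le q$, we have $CX_1-q\ge\Lambda(X_1-1)$. Together these give

$$\Delta\le(X_1-1)(1-\Lambda X_2)+(1-\beta)(1-\gamma_2^{-t}). \tag{22}$$

If $X_2\ge1$, the first term is at most $1-\Lambda X_2$. The second is at most $(1-\beta)t\log\gamma_2\le(q-1)(X_2-1)$. Hence $\Delta\le2-q\le0$.

If $X_2<1$, the second term is negative, so $\Delta\le(X_1-1)\eta$ with $\eta=1-\Lambda X_2$. We may assume $\eta>0$. Write

$$z(\gamma_j)^p=\frac\beta q\,\varphi(X_j),\qquad\varphi(X)=(\nu-1)X^\nu-\nu X^{\nu-1}+1.$$

Since $X_1>2$ and $\nu>4$, we have $\varphi(X_1)\ge X_1^\nu$. For $0<X<1$, the quantity

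$$1-\varphi(X)=X^{\nu-1}\,[1+(\nu-1)(1-X)]$$

is nonincreasing in $\nu$, as its logarithmic derivative is at most $\log X+1-X$. Comparing with $\nu=4$ gives

$$1-\varphi(X)\le X^3(4-3X)\le\tfrac{256}{243}X\le\Lambda X.$$

Thus $\varphi(X_j)\ge\eta$ for all $j\ge2$, and

$$q\beta\prod_jz(\gamma_j)\ge\beta^2X_1^{1/\beta}\eta^{q/p}\ge\beta^2X_1^{1/\beta}\eta.$$

It remains to show that $\beta^2X_1^{1/\beta}\ge X_1-1$. Put $\theta=(1-\beta)/\beta<1$. The tangent to $X^{1/\beta}$ at $X=1/(1-\beta)$ gives

$$X^{1/\beta}\ge\frac{X-1}{\beta(1-\beta)^\theta}.$$

Bernoulli's inequality gives $(1-\beta)^\theta\le1-\theta\beta=\beta$, which completes the proof. ∎

## E Proof of Theorem 5

Sufficiency is Theorem 4(a) with $F^+=\frac14\|\mathbf H\mathbf H^T\|_F^2$ and $F^-=\frac12\operatorname{tr}(\mathbf H^T\mathbf M\mathbf H)$.

For necessity, let $\omega>\omega_{4,2}$ and $s=\omega/(1+\omega)$, so that $4\omega>1+s$. Take

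$$\mathbf M=\begin{pmatrix}0&m&0\\m&0&1\\0&1&0\end{pmatrix},\qquad\mathbf H=\begin{pmatrix}x&0\\y&u\\0&w\end{pmatrix}.$$

Up to a constant, the objective is

$$\tfrac14(x^2+y^2)^2+\tfrac12y^2u^2-mxy+\left[\tfrac14(u^2+w^2)^2-uw\right].$$

Start at $u=w=1/\sqrt2$, a stationary point of the bracket. The gradient ratios for $x,y,u,w$ are, respectively,

$$\frac{my}{x(x^2+y^2)},\qquad\frac{mx}{y(x^2+y^2+\frac12)},\qquad\frac1{1+y^2},\qquad1.$$

For $R>1$, let $Y=\sqrt{2R^{1+s}}$, and set $x=\epsilon$, $y=Y\epsilon^2$ and $m=R\epsilon/Y$. As $\epsilon\to0$, the first two ratios tend to $R$ and $R^{-s}$. The variable $u$ moves by $O(\epsilon^4)$, so the bracket changes by $O(\epsilon^8)$. The change in the objective, divided by $\epsilon^4$, therefore tends to

$$\tfrac14(R^{4\omega}-1)+\tfrac12R^{1+s}(R^{-2s\omega}-1)-R(R^s-1).$$

This is positive for large $R$. Fix such an $R$, and then a small $\epsilon$.

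All entries of $\mathbf H\mathbf H^T\mathbf H$ are positive, so the update is continuous at $\mathbf H$. The increase persists when the two zeros of $\mathbf H$ are replaced by small positive numbers. ∎

## F Proof of Theorem 6

Write $d=a-c-1$ for the partial derivative and $\delta=\Phi-1$. Eq. (14) becomes

$$E(\tau,\tau')=\frac{d\delta+\frac a2\delta^2}{c}+\frac{d'\delta'+\frac{a'}2\delta'^2}{c'}-\delta\delta'.$$

Near a reading with $d=0$ and $c>0$, we have $r>1$. The two-variable problems of Lemma 2 are then positive definite, so $E\le0$.

Taking $\tau'=\tau$ shows that $\delta=0$ whenever $d=0$. For $c=0$, this follows from the one-variable problem. Hence the differential of $\Phi$ at such a reading is $-s$ times the differential of $d$, for some number $s$.

Now perturb $a$ by $+\epsilon$ in $\tau$ and by $-\epsilon$ in $\tau'$. Then

$$cE=\epsilon^2\left[(a+c)s^2-2s\right]+o(\epsilon^2),$$

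so $0\le s\le2/(a+c)$. For $c=0$, the one-variable problem gives the same bound. For $M^3$, differentiating $a\gamma-1-c/\gamma=0$ gives $s=1/(a+c)$.

Let $S$ index the positive coefficients of $\alpha^*$. Their readings have $d=0$, so $\mathbf J_\Phi=\operatorname{diag}(\alpha_i^*s_i)\mathbf A_{SS}$. Its eigenvalues are those of

$$\mathbf A_{SS}^{1/2}\operatorname{diag}(\alpha_i^*s_i)\,\mathbf A_{SS}^{1/2}.$$

In the semidefinite order, this matrix lies between zero and twice its value for $M^3$. The min-max principle gives the comparison of eigenvalues.

Finally, the rule in the theorem has $s=2/(a+c)$. It is monotonic because the quadratic pair bound of Section 2.2 gives $g_\psi=d\delta+\frac12(a+c)\delta^2$, which is nonpositive for $\delta$ between $0$ and $-2d/(a+c)$. ∎
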